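# Minimal Size and a Smoothness Threshold for In-context Nonparametric Regression with Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a linear-attention transformer must be to attain the minimax rate $n^{-2\alpha/(2\alpha+d)}$ for in-context regression of $\alpha$-Hölder functions from $n$ examples in $d$ dimensions. Ching et al. (2026) constructed such a transformer with $O(\log n)$ parameters. We prove that the minimal size changes at a critical smoothness. For $d\ge2$, it is $\Theta(1)$ when $\alpha\le3$ and $\Theta(\log n)$ when $\alpha>3$. For $d=1$, it is $O(\log\log n)$ when $\alpha\le4$ and $\Theta(\log n)$ when $\alpha>4$. Above the threshold, the necessary and sufficient depth at feed-forward width $W$ is $\Theta(1+\log n/\log W)$. Substantially shallower transformers lose a power of $n$ in risk, however they are pretrained. The lower bound is unconditional and holds in exact real arithmetic.

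## 1 Introduction

A pretrained transformer (Vaswani et al., 2017) can solve a new prediction problem from the examples in its prompt (Brown et al., 2020). In this mode, known as in-context learning, a single forward pass acts as a statistical estimator. The size of the network limits the computation available to that estimator.

Nonparametric regression is a natural setting in which to measure how much computation is needed, because its optimal rates are known (Stone, 1982). Successive constructions have attained these rates with smaller and smaller transformers. To know when to stop, one needs a lower bound that covers every algorithm a transformer might implement, including algorithms tailored to the pretraining distribution.

### 1.1 Related Work

Kim et al. (2024) and Shen et al. (2025) obtain optimal or nearly optimal in-context rates with polynomially many parameters. Closest to our work is Ching et al. (2026), whose model and architecture we adopt. They reduce the size to $O(\log n)$ by approximating a local polynomial estimator. Logarithmic depth enters their construction twice, in forming monomials and in running gradient descent.

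Later work treats mixtures of manifolds (Seo and Kim, 2026), spatially varying smoothness (Anato et al., 2026) and exact polynomial features (Hsu et al., 2026). These papers use nonlinear attention and networks of polynomial size. Giannou et al. (2024) show that transformers can invert matrices by Newton's iteration.

Lower bounds for transformers are known for discrete tasks. Examples include multi-layer decoders of finite precision (Chen et al., 2024) and single layers of infinite precision (Kozachinskiy, 2024). For ReLU networks, counting affine pieces gives lower bounds for approximating a specified function (Telgarsky, 2016; Yarotsky, 2017). We also count pieces, but our problem specifies no function to approximate, since any estimator with small risk is acceptable. We know of no earlier lower bound on the size needed for minimax optimality in this model.

### 1.2 Contribution

Define the critical smoothness
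$$
\alpha_*:=\begin{cases}4,&d=1,\\3,&d\ge2.\end{cases}
$$
We show that logarithmic size is necessary if and only if $\alpha>\alpha_*$. The minimal number of parameters is as follows.

| | $\alpha\le\alpha_*$ | $\alpha>\alpha_*$ |
|---|---|---|
| $d\ge2$ | $\Theta(1)$ | $\Theta(\log n)$ |
| $d=1$ | $O(\log\log n)$ | $\Theta(\log n)$ |

The main technical contribution is the lower bound, Theorem 3.1. It gives a single data distribution on which all small transformers fail, even though they may compute exact, adaptively chosen statistics of the prompt.

The upper bounds below the threshold use two further ideas. For $d\ge2$, a bounded number of blocks can divide by averaging over the random covariates. For $d=1$, local rational fitting gains one order of smoothness over local polynomial fitting.

### 1.3 Overview

Section 2 describes the model, Section 3 states the results, and Section 4 explains the arguments. Complete proofs are in Appendices A–E.

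### 1.4 Notation

We write $[n]:=\{1,\dots,n\}$ and $t_+:=\mathrm{ReLU}(t):=t\vee0$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or of the coefficients of a polynomial, and the operator norm of a matrix. Total variation distance is denoted by $\mathrm{TV}$. Positive constants $c,C$ depend only on $d,\alpha,M,c_X,C_X$ and may change between occurrences. Throughout, $n$ is sufficiently large in terms of these quantities. Auxiliary notation is local to each appendix.

Let $p:=\lceil\alpha\rceil-1$. The Hölder ball $\mathcal H(d,\alpha,M)$ consists of the $p$-times differentiable functions $m:[0,1]^d\to[-M,M]$ with $|\partial_\nu m(x)-\partial_\nu m(x')|\le M\|x-x'\|^{\alpha-p}$ whenever $|\nu|=p$. The minimax rate is $r_n:=n^{-2\alpha/(2\alpha+d)}$.

## 2 Problem Set-up

### 2.1 Data Generating Mechanism

Fix $0<c_X<1<C_X$. Let $\mathcal P$ be the set of pairs $P=(P_{X,\varepsilon},P_{\mathcal H})$ such that:

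- $P_{X,\varepsilon}$ is a law on $[0,1]^d\times[-1,1]$ under which $\mathbb E(\varepsilon\mid X)=0$ and $X$ has a density $f_X$ with values in $[c_X,C_X]$;
- $P_{\mathcal H}$ is a law on $\mathcal H(d,\alpha,M)$.

To generate a sequence, draw $m\sim P_{\mathcal H}$ and, independently, i.i.d. pairs $(X_i,\varepsilon_i)_{i\in[n+1]}$ from $P_{X,\varepsilon}$. Set $Y_i:=m(X_i)+\varepsilon_i$. The prompt consists of $\mathcal D_n:=(X_i,Y_i)_{i\in[n]}$ and the query $X_{n+1}$.

### 2.2 Empirical and Population Risk

The excess population risk of a predictor $f$ is
$$
\mathcal E_P(f):=\mathbb E\{Y_{n+1}-f(\mathcal D_n,X_{n+1})\}^2-\mathbb E\varepsilon^2=\mathbb E\{f(\mathcal D_n,X_{n+1})-m(X_{n+1})\}^2 .
$$
Given a class $\mathcal F$ and $\Gamma$ independent pretraining sequences, $\hat f_\Gamma$ denotes a minimiser over $\mathcal F$ of the average squared error in predicting their final responses.

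### 2.3 Transformer Class

The prompt is embedded as $Z\in\mathbb R^{(n+1)\times d_e}$, where $d_e\ge d+2$. Row $i\le n$ is $(X_i^\top,Y_i,0,\dots,0)$, and the last row is $(X_{n+1}^\top,0,\dots,0,1)$. A block first applies the linear attention map
$$
Z\mapsto Z+ZQ(ZK)^\top ZV,\qquad Q,K,V\in\mathbb R^{d_e\times d_e}.
$$
It then applies $z\mapsto z+W_2\,\mathrm{ReLU}(W_1z+b_1)+b_2$, with $W$ hidden units, to every row. After $L$ blocks, the prediction is entry $(n+1,d+1)$, truncated to $[-M,M]$.

Let $\mathcal F(d_e,W,L,B)$ be the class of these predictors with all parameters in $[-B,B]$. Its number of parameters is
$$
N_{\rm par}:=L(3d_e^2+2d_eW+d_e+W).
$$

## 3 Main Results

Our first result shows that small transformers are polynomially suboptimal above the threshold.

**Theorem 3.1.** *Let $\alpha>\alpha_*$ and*
$$
\eta:=\frac{\alpha-\alpha_*}{36(d+7)(2\alpha+d)}.
$$
*There is $c>0$ such that, for every sufficiently large $n$, some $P\in\mathcal P$ has the following property. Whenever*
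$$
L\log(1+W)\le c\log n,\qquad d_e\le n^c,\qquad B\le\exp(n^c),
$$
*we have*
$$
\inf_{f\in\mathcal F(d_e,W,L,B)}\mathcal E_P(f)\ge r_n^{1-\eta}.
$$

The distribution is chosen before the transformer. The bound therefore applies to every training algorithm and every number of pretraining sequences. The conditions on $d_e$ and $B$ serve only to stop the weights from storing $P$, and they can be dropped if $P$ may depend on $f$ (Proposition D.6).

The next result matches this bound and shows that the threshold is exact.

**Theorem 3.2.** *There is $C>0$ such that, for all sufficiently large $n$, all $d_e,W\ge C$ and all $B\ge Cn^2$,*
$$
\sup_{P\in\mathcal P}\ \inf_{f\in\mathcal F(d_e,W,L,B)}\mathcal E_P(f)\le Cr_n
$$
*in each of the following cases:*

*(a) $d\ge2$, $\alpha\le3$ and $L\ge C$;*

*(b) $d=1$, $\alpha\le4$ and $L\ge C\log\log n$;*

*(c) $d$ and $\alpha$ are arbitrary, and $L\ge C(1+\log n/\log W)$.*

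In (b) and (c), one transformer works for all $P$. In (a), the weights depend on $P$ through three real numbers determined by $f_X$.

**Corollary 3.3.** *Fix a sufficiently large constant $A$, and call $\mathcal F(d_e,W,L,An^2)$ optimal if $\sup_P\inf_f\mathcal E_P(f)\le Ar_n$. The least number of parameters of an optimal class is as given in the table of Section 1.2. If $\alpha>\alpha_*$, $A\le d_e\le n^c$ and $W\ge A$, then the least depth of an optimal class is $\Theta(1+\log n/\log W)$.*

Empirical risk minimisation attains the rate in case (a) without knowledge of $f_X$.

**Corollary 3.4.** *Let $d\ge2$ and $\alpha\le3$. There are constants $d_e,W,L,C$ such that the empirical risk minimiser over $\mathcal F(d_e,W,L,Cn^2)$ satisfies $\mathbb E\,\mathcal E_P(\hat f_\Gamma)\le Cr_n$ for all $P\in\mathcal P$, all sufficiently large $n$ and all $\Gamma\ge n^{2\alpha/(2\alpha+d)}\log n$.*

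The corresponding statement in Ching et al. (2026) uses $\Theta(\log n)$ parameters and requires $\Gamma$ to be of order at least $n^{2\alpha/(2\alpha+d)}\log^3n$.

The obstruction above the threshold is that the network cannot cheaply multiply two coordinates of the same token. If the feed-forward layers could do so exactly, as gated layers can, then the proof of Theorem 3.2(a) would apply to every $\alpha$.

## 4 Proof Sketches

Tokens interact only through the Gram matrices $Z^\top Z$. Given these matrices, each row is a piecewise affine function of its own example. A transformer therefore learns only the moments of $(X,Y)$ of degree at most two, on $\exp\{O(L\log(1+W))\}$ adaptively chosen polyhedra.

Such moments suffice to fit a local relation $q_1(x)y=q_0(x)$, with $q_1$ affine and $q_0$ quadratic. Taking $q_1=1$ gives bias of order $h^3$ at bandwidth $h$. In one dimension, the slope of $q_1$ can cancel the cubic term, leaving bias of order $h^4$ away from inflection points. In higher dimensions, a cubic form is generally not a multiple of a given quadratic form, so this cancellation fails. This explains the value of $\alpha_*$.

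The resulting estimators are ratios of polynomials in the moments. Attention evaluates polynomials exactly, so one division remains. For a tent function $\Psi$ of unit integral, $\int\Psi(Dz)\,dz=1/D$. When $d\ge2$, some projection of the covariates has a density regular enough for a prompt average to approximate this integral.

For the lower bound, we add small bumps with random signs to a fixed cubic and divide the $(x,y)$-space into boxes. We perturb the law of $(X,\varepsilon)$ at random in each box, preserving $\mathbb E(\varepsilon\mid X)=0$. When $\alpha>\alpha_*$, these perturbations hide the signs from the exact quadratic moments of the boxes.

A small transformer can be simulated from those moments and the contents of the few boxes cut by its hyperplanes. This is too little information to recover the signs. A direct product argument makes the failure probability small enough for a union bound over a cover of the transformer class.

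## 5 Summary

Minimax in-context regression with linear attention requires logarithmic size exactly when the smoothness exceeds three, or four in one dimension. For $d\ge2$, we have found the order of the minimal size at every smoothness.

For $d=1$ and $\alpha\le4$, we have not decided whether bounded size suffices. We have also not optimised the exponent $\eta$. Finally, our hard distribution has noise whose law depends on the covariate, as the model permits. The minimal size under independent noise is a separate question.

## A Local Moment Estimation

### A.1 Polynomial Fitting

Put $x:=X_{n+1}$ and $h:=n^{-1/(2\alpha+d)}$. Divide $[-1,1]^d$ into closed cubes, called cells, of side $1/k_0$, where the constant $k_0\in\mathbb N$ is fixed below.

Consider a bandwidth $h'\le h$ with $nh'^d\ge\log^2n$. Set $U_i:=(X_i-x)/h'$ and $\delta':=(nh'^d)^{-1/2}$. For a function $F(u,y)$, define the vector of cell moments
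$$
\langle F\rangle:=\Big(\frac1{nh'^d}\sum_{i=1}^n\mathbf 1\{U_i\in I\}F(U_i,Y_i)\Big)_{\text{cells }I}.
$$
Let $T$ be the degree-$p$ Taylor polynomial of $u\mapsto m(x+h'u)$ at zero, and let
$$
\zeta:=1+\big(\|\langle y-T\rangle\|+\|\langle u_1(y-T)\rangle\|\big)/\delta'.
$$

**Lemma A.1.** *For a suitable $k_0$, conditionally on $(m,x)$, there is an event $\Omega(h')$ of probability at least $1-n^{-2}$ on which*
$$
c\|Q\|\le\|\langle Q\rangle\|\le C\|Q\|\quad\text{for all polynomials }Q(u)\text{ of degree at most }p+1.\tag{1}
$$
*Moreover, $\mathbb E(\zeta^6\mathbf 1_{\Omega(h')}\mid m,x)\le C$.*

*Proof.* One of the $2^d$ unit cubes $O\subseteq[-1,1]^d$ with a vertex at the origin satisfies $x+h'O\subseteq[0,1]^d$. If $\|Q\|=1$, equivalence of norms shows that $\max_O|Q|\ge c$ and that $Q$ is $C$-Lipschitz on $O$. For large $k_0$, it follows that $Q$ has constant sign and modulus at least $c/2$ on some cell in $O$.

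Let $\Omega(h')$ be the event that every cell contains at most $Cnh'^d$ of the $U_i$, and every cell in $O$ contains at least $cnh'^d$. Chernoff's bound gives its probability, and (1) follows.

For $U_i\in[-1,1]^d$, Taylor's theorem gives $|m(X_i)-T(U_i)|\le Ch'^\alpha\le C\delta'$. Given the covariates, the errors are independent, centred and bounded. Hoeffding's inequality now gives the moment bound. ∎

Take $h'=h$. Let $\hat Q$ minimise $\|\langle y-Q\rangle\|$ over polynomials of degree at most $p$, and put $\hat m:=\hat Q(0)$. On $\Omega(h)$,
$$
|\hat m-m(x)|\le\|\hat Q-T\|\le C\|\langle\hat Q-T\rangle\|\le2C\|\langle y-T\rangle\|.
$$
Consequently,
$$
\mathbb E\big[\{\hat m-m(x)\}^2\mathbf 1_{\Omega(h)}\big]\le Cr_n.\tag{2}
$$

### A.2 Rational Fitting in One Dimension

Let $d=1$ and $3<\alpha\le4$. Inflection points call for smaller bandwidths, so we combine several, in the spirit of Lepski et al. (1997).

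Put $t_j:=2^{2^j-1}$, so that $t_0=1$ and $t_{j+1}=2t_j^2$. Let $j_n=O(\log\log n)$ be the least $j$ with $t_j^3\ge1/h$. For $0\le j\le j_n$, use the bandwidth $h_j:=h/t_j\ge h^{5/3}/2$. Write $\langle\cdot\rangle_j$, $T_j$, $\zeta_j$ and $\delta_j=h^\alpha\sqrt{t_j}$ for the corresponding quantities, and let $\Omega:=\bigcap_j\Omega(h_j)$. Define
$$
s_j^2:=\min_{\gamma\in\mathbb R,\ \deg Q\le2}\Big\{\|\langle(1-\gamma u)y-Q\rangle_j\|^2+\delta_j^2(1+\gamma^2)\Big\}.\tag{3}
$$
With $(\hat\gamma_j,\hat Q_j)$ the minimiser, set
$$
\tilde m:=\frac{\sum_js_j^{-2}\hat Q_j(0)}{\sum_js_j^{-2}}.
$$

**Lemma A.2.** *We have $\mathbb E[\{\tilde m-m(x)\}^2\mathbf 1_\Omega]\le Cr_n$.*

*Proof.* Every cubic Taylor polynomial of $m$ is bounded by $C$ on $[0,1]$, so $\|m'''\|_\infty\le C$. Define
$$
\beta(x):=h^{-\alpha}\min\Big\{|m'''(x)|h^3,\ \frac{m'''(x)^2h^4}{|m''(x)|}\Big\}\le\frac Ch,
$$
omitting the second term when $m''(x)=0$. Let $j_*$ be the least $j$ with $t_j^3\ge\beta(x)\wedge h^{-1}$. Then $t_{j_*}\le2\{1+\beta(x)\}^{2/3}$.

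*Step 1: the error at a fixed query.* Work on $\Omega$. Since $(1+|\hat\gamma_j|)\delta_j\le\sqrt2s_j$, applying (1) to the quartic $(1-\hat\gamma_ju)T_j-\hat Q_j$ gives
$$
|\hat Q_j(0)-m(x)|\le C\{s_j+(1+|\hat\gamma_j|)\delta_j\zeta_j\}\le Cs_j\zeta_j.
$$
To bound $s_j$, write $T_j=\sum_ka_ku^k$. If $|a_3|\ge|a_2|$, try $\gamma=0$ in (3). Otherwise try $\gamma=a_3/a_2$, for which $(1-\gamma u)T_j$ is a quadratic minus $\gamma a_3u^4$. These choices give
$$
s_j\le C\{\beta(x)h^\alpha t_j^{-3}+\delta_j\zeta_j\}.
$$
Hence $s_{\min}:=\min_js_j\le C\delta_{j_*}\zeta_{j_*}$. Using $s_j\ge s_{\min}\vee\delta_j$, we obtain
$$
|\tilde m-m(x)|\le C\sum_j\frac{s_{\min}^2}{s_j}\zeta_j\le C\delta_{j_*}\Big(\sum_{j\le j_*}\zeta_{j_*}\zeta_j+\sum_{j>j_*}\frac{\delta_{j_*}}{\delta_j}\zeta_{j_*}^2\zeta_j\Big).
$$
By Lemma A.1 and the inequalities of Minkowski and Hölder,
$$
\mathbb E\big[\{\tilde m-m(x)\}^2\mathbf 1_\Omega\mid m,x\big]\le Cr_n(1+j_*)^2t_{j_*}\le Cr_n\{1+\beta(x)\}^{3/4}.
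$$

*Step 2: averaging over the query.* It suffices to show that $\{\beta>t\}$ has Lebesgue measure at most $C/t$ for $t\ge1$.

Suppose that $\beta(x)>t$. Put $E:=|m'''(x)|>h^{\alpha-3}$ and $\ell:=(E/C_0)^{1/(\alpha-3)}$, where the constant $C_0$ is at least $2M\vee\|m'''\|_\infty$. Then $ch\le\ell\le1$. On $I_x:=(x-\ell,x+\ell)\cap[0,1]$, the function $m'''$ has constant sign and modulus in $[E/2,2E]$.

A point of $I_x\cap\{\beta>t\}$ therefore has $|m''|\le4E^2h^{4-\alpha}/t$. The measure of this set is at most
$$
16Eh^{4-\alpha}/t=16C_0\ell^{\alpha-3}h^{4-\alpha}/t\le C|I_x|/t,
$$
where we used $\alpha\le4$. Any compact subset of $\{\beta>t\}$ is covered by finitely many intervals $I_x$, with no point in more than two of them. Summing over this cover proves the claim. ∎

## B Approximation Theory

Call a column of $Z$ a *register*, and call it *scalar* if all its entries agree. One block can perform either of the following operations.

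1. Overwrite a register by a one-hidden-layer ReLU network of each row, with at most $W-2$ units. The other two units cancel the skip connection, because $z=z_+-(-z)_+$.
2. Add $\lambda Z_{ia}\sum_jZ_{jb}Z_{jc}$ to $Z_{ik}$ for all $i$. For this, take $Q=e_ae_1^\top$, $K=e_be_1^\top$ and $V=\lambda e_ce_k^\top$.

A bias creates a register of ones. The second operation can then store the inner product of two registers as a scalar, or multiply any register by a scalar register. Hence a fixed polynomial in scalar registers costs $O(1)$ blocks.

The last column of the embedding flags the query. Inner products with it make the coordinates of $x=X_{n+1}$ scalar, and inner products with its complement sum over the examples only. All constructions below reuse $O(1)$ registers and have weights bounded by $Cn^2$. Put $k:=\lfloor(W\wedge n)/2\rfloor$.

**Lemma B.1.** *Let $h'$ be as in Appendix A. Outside an event of probability $Ch'^d/n$:*

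*(a) $O(1)$ blocks compute $\langle F\rangle$ exactly for all monomials $F(u,y)$ of degree at most two;*

*(b) $O(1+\log n/\log W)$ blocks compute $\langle u^\nu\rangle$ for all $|\nu|\le p$, with entrywise error at most $1/n$.*

*Proof.* For a cell $I$, the $\ell_1$-distance to $I$ is a sum of $2d$ ReLUs. We can therefore form
$$
\iota_i:=\big(1-\mathbf 1\{i=n+1\}-n^2\operatorname{dist}_1(U_i,I)\big)_+.
$$
This equals $\mathbf 1\{i\le n,\ U_i\in I\}$ unless some distance lies in $(0,n^{-2})$, an event of probability at most $Ch'^d/n$. For $\iota\in\{0,1\}$ and $|z|\le G:=n+M+1$,
$$
\iota z=\{z-G(1-\iota)\}_+-\{-z-G(1-\iota)\}_+.
$$
This gives the registers $\iota_i(1,U_i,Y_i)$, and their inner products prove (a).

For (b), we use the sawtooth construction of Yarotsky (2017) and Lu et al. (2021). Let $q(t):=t(1-t)$, and let $\bar q$ interpolate it linearly at the points $j/k$. Let $\Lambda$ interpolate the alternating values $0,1,0,\dots$ at the same points. Then $q=\bar q+k^{-2}q\circ\Lambda$ on $[0,1]$.

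Iterating this identity $r$ times approximates $q$ to within $k^{-2r}$, using $O(r)$ blocks and $O(1)$ registers. Polarisation gives products on $[-1,1]^2$ with error $O(k^{-2r})$. Repeated products, truncated to $[-1,1]$, give all required monomials of $\iota_iU_i$ to within $n^{-2}$ for some $r=O(1+\log n/\log W)$. Taking inner products with $\iota$ completes the proof. ∎

**Lemma B.2.** *Suppose that a scalar register $D$ lies in $[1/\kappa,\kappa]$, where $\kappa\ge3$. A scalar $v$ with $|1-Dv|\le1/n$ can be computed:*

*(a) in $O(1)$ blocks, outside an event of probability $2n^{-2}$, if $\kappa$ is constant and $d\ge2$, with weights depending on $f_X$;*

*(b) in $O(\log\log n)$ blocks, if $\kappa\le n^{C\log\log n}$;*

*(c) in $O(1+\log n/\log W)$ blocks, if $\kappa$ is constant.*

*Proof.* A Newton step $v\mapsto v(2-Dv)$ costs $O(1)$ blocks and squares $1-Dv$.

(a) We choose a projection by the Fourier argument of Kaufman (1968). Let $g$ be the density of $(X_{i1},X_{i2})$, and let $g_\tau(t):=\int g(t-\tau z,z)\,dz$ be the density of $X_{i1}+\tau X_{i2}$. Their Fourier transforms satisfy $\hat g_\tau(\xi)=\hat g(\xi,\tau\xi)$. A change of variables and Plancherel's theorem give
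$$
\int_0^1\!\!\int_{\mathbb R}|\xi|\,|\hat g_\tau(\xi)|^2\,d\xi\,d\tau\le\|g\|_{L_2}^2\le C_X.
$$
Fix $\tau\in[0,1]$ for which the inner integral is at most $C_X$. Since $|e^{2\pi i\xi z}-1|^2\le4\pi|\xi z|$, we have $\|g_\tau(\cdot+z)-g_\tau\|_{L_2}^2\le C|z|$.

Put $s:=n^{-1/4}$. Averaging over $t\in[1/2,1]$ gives a point $t$ in this interval with
$$
\int_0^{2\kappa s}|g_\tau(t+z)-g_\tau(t)|\,dz\le Cs^{3/2}.
$$
Also, $g_\tau(t)\ge c_X/2$. With $\Psi(z):=(1-|z-1|)_+$, a bounded number of blocks compute
$$
v_0:=\frac1{nsg_\tau(t)}\sum_{i=1}^n\Psi\Big(\frac{D(X_{i1}+\tau X_{i2}-t)}s\Big).
$$
For deterministic $D\in[1/\kappa,\kappa]$, its mean is $1/D+O(s^{1/2})$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the projections has uniform error at most $\sqrt{(\log n)/n}$ with probability at least $1-2n^{-2}$. As $\Psi$ has total variation two, on this event $|1-Dv_0|\le Cn^{-1/8}$ simultaneously for all such $D$. In particular, $D$ may depend on the data. Four Newton steps finish the computation.

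(b) Start from $v=1/\kappa$ and $\rho=\kappa$. If $a:=Dv\in[\rho^{-2},1]$, then
$$
a\max(1,\rho-\rho^2a)\in[1/(2\rho),1],
$$
as is seen by separating the cases $a\le1/(2\rho)$ and $a>1/(2\rho)$. Multiplying $v$ by this maximum therefore replaces $\rho$ by $\sqrt{2\rho}$, which halves $\log(\rho/2)$.

After $O(\log\log\kappa)$ such steps, $Dv\in[1/9,1]$, and $O(\log\log n)$ Newton steps suffice. Each constant $\rho$, and likewise $1/\kappa$, can be formed from $O(1+\log\rho/\log n)$ factors in $[1/n,n]$. This costs $O(\log\log n)$ blocks in total.

(c) Linear interpolation of $1/D$ with $k$ pieces has relative error at most $C/k^2\le1/k$, once $W$ exceeds a large constant. Then apply $\lceil\log_2(\log n/\log k)\rceil$ Newton steps. ∎

## C Covering Numbers of Transformers

Let $N(\mathcal F,\epsilon)$ be the least size of an $\epsilon$-cover of $\mathcal F$ by its own members, in supremum norm over prompts with $|Y_i|\le M+1$. Each attention layer can cube the activations. The Lipschitz estimate in Lemma C.3 of Ching et al. (2026) does not account for this growth, so we use the following bound instead.

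**Lemma C.1.** *Let $G:=2(n+1)d_eW(B+1)(M+1)$ and $\epsilon\in(0,1]$. Then*
$$
\log N\big(\mathcal F(d_e,W,L,B),\epsilon\big)\le CN_{\rm par}\{3^L\log G+\log(1/\epsilon)\}.
$$

*Proof.* Consider two blocks whose parameters differ entrywise by at most $\xi$. Suppose their inputs have entries bounded by $R\ge1$ and differ entrywise by at most $\Delta$. Attention is cubic in its input and ReLU is Lipschitz. Hence the outputs are bounded by $G^CR^3$ and differ by at most $G^CR^3(\Delta+\xi)$.

By induction, the entries after $\ell$ blocks are at most $G^{C3^\ell}$, and the prediction is $G^{C3^L}$-Lipschitz in the parameters. A grid on $[-B,B]^{N_{\rm par}}$ gives the cover. ∎

## D Information Bounds

### D.1 The Hard Distributions

Assume that $\alpha>\alpha_*$. For a small constant $a\in(0,1]$, put
$$
J:=\lceil n^{9\eta}\rceil,\qquad H^{-1}:=\big\lceil(nJ^{-1/8})^{1/(2\alpha+d)}\big\rceil,
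$$
$$
\delta:=aH^\alpha,\qquad\rho:=H/J,\qquad\mu:=n\rho^d/J.
$$
Since $nJ^{-1/8}\ge\sqrt n$, the definition of $\eta$ gives
$$
\delta\le H^{\alpha-\alpha_*}\le CJ^{-2d-14},\qquad\mu\delta^2=\Theta(J^{-d-7/8}),\qquad\mu\ge J^3,\qquad\delta^2=\Theta\big(r_n^{1-9\eta/8}\big).\tag{4}
$$

**Regression functions.** Divide $[0,1)^d$ into *windows* of side $H$, with lower corners $x_w$. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Let $m_0(x):=a(x_1^3+x_2^2)$, omitting $x_2^2$ when $d=1$. For independent uniform signs $\theta_w$, let
$$
m_\theta(x):=m_0(x)+\delta\sum_w\theta_w\varphi\big((x-x_w)/H\big).
$$
The order-$p$ derivatives of the second term are bounded by $CaH^{\alpha-p}$ and are $CaH^{\alpha-p-1}$-Lipschitz. Thus $m_\theta\in\mathcal H(d,\alpha,M)$ for small $a$. Let $P_{\mathcal H}$ be its law.

**Boxes.** Divide each window into $J^d$ cubes of side $\rho$. For such a cube with lower corner $x_*$, and an integer $k\in[-J-1,J]$, define the *box* $j=(x_*,k)$ as
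$$
\big\{\big(x_*+\rho u,\ m_0(x_*)+(k+v)/J\big):(u,v)\in[0,1)^{d+1}\big\}.
$$
Call it *inner* if $-J+2\le k\le J-3$, and *outer* otherwise. A window has $O(J^{d+1})$ boxes, of which $6J^d$ are outer.

Any hyperplane meets at most $CJ^d$ boxes of a window. To see this, rescale $x$ by $1/H$. The boxes become disjoint cubes of side $1/J$ in a region of bounded diameter, and those meeting the hyperplane lie in a slab of width $C/J$.

**Covariates and errors.** Fix smooth $\chi_0,\chi_1,\chi_2$, supported in $[1/4,3/4]$, with $\int s^i\chi_l(s)\,ds=\mathbf 1\{i=l\}$ for $0\le i,l\le2$.

For an inner box $j$, let $\omega_j=(\Pi_j,z_j)$ consist of a polynomial $\Pi_j(u)$ of degree at most six and a real number $z_j$. We identify $\Pi_j$ with its coordinates in a fixed $L_2([0,1]^d)$-orthonormal basis. All coordinates of $\omega=(\omega_j)_j$ are independent and uniform on $[-1,1]$, and independent of $\theta$. Set
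$$
\psi_j(u,s):=J^{-5}\big\{\Pi_j(u)(\chi_0-k\chi_1+k^2\chi_2)(s)+z_j\chi_2(s)\big\}.
$$
For every polynomial $q(s)$ of degree at most two,
$$
\int q(s)\psi_j(u,s)\,ds=J^{-5}\{\Pi_j(u)q(-k)+z_jq''/2\}.\tag{5}
$$
Let $\lambda_0(e):=\frac{15}{16}(1-e^2)_+^2$. For inner $j$ and $(u,s)\in[0,1)^{d+1}$, define
$$
\lambda_\omega(x,e):=\lambda_0(e)+\psi_j(u,s)\quad\text{at }(x,e)=\big(x_*+\rho u,\ (k+s)/J\big).
$$
Put $\lambda_\omega(x,e):=\lambda_0(e)$ elsewhere in $[0,1]^d\times\mathbb R$.

The perturbation is $O(J^{-3})$, and its derivative in $e$ is $O(J^{-2})$. On the other hand, $\lambda_0\ge cJ^{-2}$ for $|e|\le1-1/J$, and $|\lambda_0'|\le C\sqrt{\lambda_0}$. Hence $\lambda_\omega\ge\lambda_0/2$, and $\sqrt{\lambda_\omega}$ is $C$-Lipschitz in $e$.

Taking $q(s)=k+s$ and $q(s)=1$ in (5) gives
$$
\int e\,\lambda_\omega(x,e)\,de=0,\qquad\int\lambda_\omega(x,e)\,de=1+O(J^{-5}).
$$
Let $|\lambda_\omega|$ be the total mass. The density $\lambda_\omega/|\lambda_\omega|$ and the law $P_{\mathcal H}$ therefore define an element $P_\omega\in\mathcal P$.

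**Poisson sampling.** Given $(\omega,\theta)$, draw a Poisson process with intensity $n\lambda_\omega$ and map each point $(x,e)$ to $(x,m_\theta(x)+e)$.

For a box in window $w$, let $g_\pm(u):=J\{m_\theta(x_*+\rho u)-m_0(x_*)\}$ when $\theta_w=\pm1$. Define $g_0$ likewise, with $m_0$ in place of $m_\theta$. Then $|g_\pm-g_0|\le J\delta$ and $|g_\pm|\le CH+J\delta<1/4$. Thus the boxes contain all the points almost surely, and each perturbation stays within its own box.

In the coordinates $(u,v)$, box $j$ has intensity $\mu\ell^\pm_{\omega_j}$, where
$$
\ell^\pm_{\omega_j}(u,v):=\lambda_0\big((k+v-g_\pm(u))/J\big)+\psi_j\big(u,v-g_\pm(u)\big),
$$
with $\psi_j:=0$ for outer boxes. We have
$$
\Big|\sqrt{\ell^+_{\omega_j}}-\sqrt{\ell^-_{\omega_j}}\Big|\le C\delta\ \text{ in all boxes},\qquad cJ^{-2}\le\ell^\pm_{\omega_j}\le C\ \text{ in inner boxes}.\tag{6}
$$

The *contents* of box $j$ are its points together with $\omega_j$. Its *summary* is $S_j:=\sum\phi(u_i,v_i)$, summed over its points, where $\phi$ lists all monomials of degree at most two, starting with $1$. Different windows are independent. Given the sign of a window, the contents of its boxes are independent.

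### D.2 Summaries Hide the Signs

**Lemma D.1.** *Let $\lambda,\lambda'\ge\nu>0$ be intensities on $[0,1]^{d+1}$ with $\int\phi\lambda=\int\phi\lambda'$ and $\int|\lambda-\lambda'|\le\xi\nu$. The laws of the summaries of the two Poisson processes are within total variation distance $C(\sqrt\xi+e^{-c\nu})$.*

*Proof.* Decompose each process into three independent parts. The first two have intensities $\nu$ and $\lambda\wedge\lambda'-\nu$. The third has intensity $(\lambda-\lambda')_+$ or $(\lambda'-\lambda)_+$, respectively.

The third parts have equal mass, so they can be coupled to have equally many points. Their summaries have equal means and variances at most $C\xi\nu$. They therefore differ by a vector $(0,Y)$ with $\mathbb E\|Y\|\le C\sqrt{\xi\nu}$. It remains to show that the summary $S$ of the first part satisfies
$$
\mathrm{TV}\big(S,S+(0,y)\big)\le C\|y\|/\sqrt\nu+Ce^{-c\nu}\quad\text{for every }y.\tag{7}
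$$

We use the standard device of splitting off a smooth component. Write $\phi=(1,\bar\phi)$, with $\bar\phi$ taking values in $\mathbb R^r$. The partial derivatives of $\bar\phi$ at interior points span $\mathbb R^r$, since no nonconstant polynomial has identically zero gradient. Hence $(z_1,\dots,z_r)\mapsto\sum_i\bar\phi(z_i)$ is a submersion at some interior point. For independent uniform $z_i$, the law of this sum is thus a mixture that gives a fixed positive weight to a fixed density $G$ with $\sqrt G\in C_c^\infty$.

Divide the points into groups of $r$. With probability at least $1-Ce^{-c\nu}$, some number $b\ge c\nu$ of the group sums are drawn from $G$. Condition on the number of points, the mixture labels and all other summands. Translating each of these $b$ sums by $y/b$ translates their total by $y$. It changes their joint law by squared Hellinger distance at most $Cb\|y/b\|^2$, which proves (7). ∎

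**Lemma D.2.** *Uniformly over inner boxes, the laws of $S_j$ given $\theta_w=1$ and given $\theta_w=-1$ are at total variation distance $o(J^{-d-1})$.*

*Proof.* We drop the index $j$. Given $\omega$ and the sign, the mean of $S$ has the form $\mu(b_\pm+A_\pm\omega)$. Identify a quadratic
$$
q(u,v)=q_0(u)+q_1(u)v+q_2v^2,\qquad q_1(u)=l_0+\sum_{r=1}^dl_ru_r,
$$
with its coefficient vector. By (5),
$$
q^\top A_\pm\omega=\iint q\big(u,s+g_\pm(u)\big)\psi(u,s)\,ds\,du=J^{-5}\Big\{\int\Pi(u)\,q\big(u,g_\pm(u)-k\big)\,du+zq_2\Big\}.
$$
Define $A_0$ in the same way from $g_0$. Then $\|A_\pm-A_0\|+\|b_+-b_-\|\le C\delta$.

*Step 1: the perturbation moves all the moments.* The polynomial $q(u,g_0(u)-k)$ has degree at most six. Hence $\|A_0^\top q\|=J^{-5}\epsilon$, where
$$
\epsilon^2:=\|q(\cdot,g_0-k)\|_{L_2}^2+q_2^2.
$$
The coefficients of $g_0-k$ are $O(J)$, so those of $F:=q_0+q_1\cdot(g_0-k)$ are $O(J^2\epsilon)$. Up to affine terms,
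$$
g_0(u)=aJ\rho^2\big(\rho u_1^3+3x_{*1}u_1^2+u_2^2\big),
$$
with $u_2^2$ omitted when $d=1$.

If $d\ge2$, the coefficient of $u_ru_2^2$ in $F$ is $aJ\rho^2l_r$. If $d=1$, the coefficient of $u_1^4$ is $aJ\rho^3l_1$. In either case, $|l_r|\le CJ\epsilon\rho^{1-\alpha_*}$ for $r\in[d]$.

The coefficient of $u_1^3$ is $aJ\rho^2(\rho l_0+3x_{*1}l_1)$, so $|l_0|\le CJ\epsilon\rho^{-\alpha_*}$. Recovering $q_0$ from $F$ now gives $\|q\|\le CJ^2\epsilon\rho^{-\alpha_*}$. Thus
$$
\|A_0^\top q\|\ge cJ^{-11}H^{\alpha_*}\|q\|.\tag{8}
$$

*Step 2: matching the means.* Put $\xi:=J^{11}H^{\alpha-\alpha_*}$, so that $\xi\le CJ^{-2d-3}$ by (4). Since $\xi\to0$, inequality (8) also holds for $A_-$, with a smaller constant. Hence $A_-$ has a right inverse $A_-^\dagger$ of norm at most $C\xi/\delta$. Set
$$
\omega':=\omega+A_-^\dagger\{b_+-b_-+(A_+-A_-)\omega\}.
$$
Then $b_-+A_-\omega'=b_++A_+\omega$. The affine map $\omega\mapsto\omega'$ differs from the identity by $O(\xi)$ in every coefficient. The laws of $\omega$ and $\omega'$ are therefore within total variation distance $C\xi$.

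When all coordinates of $\omega'$ lie in $[-1,1]$,
$$
|\ell^+_\omega-\ell^-_{\omega'}|\le C(\delta+J^{-3}\xi)\le CJ^{-2}\xi.
$$
Apply Lemma D.1 to $\mu\ell^+_\omega$ and $\mu\ell^-_{\omega'}$, with $\nu=c\mu J^{-2}\ge cJ$, and average over $\omega$. The required distance is at most $C(\sqrt\xi+e^{-cJ})=o(J^{-d-1})$. ∎

### D.3 Opening a Few Boxes

An *observer* is told all the summaries. It may then open boxes adaptively to learn their contents, up to a limit of $J^{d+3/8}$ boxes in each window.

**Lemma D.3.** *An observer of a single window guesses its sign correctly with probability at most $3/5$.*

*Proof.* We modify the two conditional laws of the window by $o(1)$ in total variation, so that the summaries become exactly uninformative.

*Outer boxes.* Poisson processes with intensities $\lambda,\lambda'$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2\}$. By (4) and (6), the two joint laws of the outer boxes are at squared Hellinger distance $O(J^d\mu\delta^2)=o(1)$. We replace them by a common law.

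*Inner boxes.* Let $\mathbb P_\pm$ be the two laws of the contents of an inner box, and let $\mathcal L:=d\mathbb P_+/d\mathbb P_-$. By (6), the function $r:=\log(\ell^+_{\omega_j}/\ell^-_{\omega_j})$ satisfies $|r|\le CJ\delta$ and $r^2\ell^\pm_{\omega_j}\le C\delta^2$. For $t=\pm J^{d/2+7/16}$ we have $|tr|\le1$, and so
$$
\mathbb E_-(\mathcal L^t\mid\omega_j)=\exp\Big[\mu\int\{e^{tr}-1-t(e^r-1)\}\ell^-_{\omega_j}\Big]\le e^{Ct^2\mu\delta^2}\le C.
$$
The same bound holds under $\mathbb P_+$, by symmetry. With $\gamma:=J^{-d/2-1/4}$, Markov's inequality yields
$$
\mathbb P_\pm(|\log\mathcal L|>\gamma)\le C\exp(-J^{3/16}).
$$
Write $\mathbb P_\pm=(1\pm\Delta)\bar{\mathbb P}$, where $\bar{\mathbb P}:=(\mathbb P_++\mathbb P_-)/2$ and $\Delta=\tanh(\frac12\log\mathcal L)$. Define
$$
\tilde\Delta:=\Delta\mathbf 1\{|\Delta|\le\gamma\}-\bar{\mathbb E}\big(\Delta\mathbf 1\{|\Delta|\le\gamma\}\mid S_j\big).
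$$
The quantity $\bar{\mathbb E}|\bar{\mathbb E}(\Delta\mid S_j)|$ is the distance bounded in Lemma D.2. Therefore
$$
\bar{\mathbb E}|\Delta-\tilde\Delta|\le2\bar{\mathbb P}(|\Delta|>\gamma)+\bar{\mathbb E}|\bar{\mathbb E}(\Delta\mid S_j)|=o(J^{-d-1}).
$$
Replacing $\mathbb P_\pm$ by the probability measures $(1\pm\tilde\Delta)\bar{\mathbb P}$ in every inner box thus costs $o(1)$ in total.

*The modified experiment.* The summaries now have the same law under both signs. Given the summaries and the sign, the boxes are independent. The two conditional laws of an inner box have densities $1\pm\tilde\Delta$ with respect to $\bar{\mathbb P}(\cdot\mid S_j)$, and $|\tilde\Delta|\le2\gamma$. Their Kullback–Leibler divergence is therefore at most $C\gamma^2$.

By the chain rule, the two laws of everything the observer sees have divergence at most $CJ^{d+3/8}\gamma^2=CJ^{-1/8}$. Pinsker's inequality bounds the success probability by $1/2+o(1)$. ∎

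The next argument is the direct product principle for decision trees of Nisan et al. (1999).

**Lemma D.4.** *An observer guesses the signs of $t$ specified windows all correctly with probability at most $(3/5)^t$.*

*Proof.* The state of a window consists of its summaries and its opened boxes with their contents. Let $V_w$ be the optimal conditional success probability in the one-window problem, starting from the current state with the remaining budget. By backward induction, $V_w$ dominates the posterior probability of either sign. It also dominates its own conditional mean after any permitted opening.

Every choice of the observer is a function of what it has already seen. The windows therefore remain independent given its history, each with the conditional law determined by its own state. It follows that the product of $V_w$ over the specified windows is a supermartingale. Its initial mean is at most $(3/5)^t$ by Lemma D.3. Its final value dominates the conditional probability that all the guesses are correct. ∎

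### D.4 From Observers to Transformers

**Lemma D.5.** *Fix a transformer and a query, and suppose that there are exactly $n$ points. The prediction can be computed from the summaries by opening only the boxes that meet at most $(1+W)^{(d+1)L}$ adaptively chosen hyperplanes.*

*Proof.* We maintain the following invariant. After $\ell$ blocks, we know the query row and a partition of $\mathbb R^{d+1}$ into at most $(1+W)^{(d+1)\ell}$ convex pieces. We also know a map $\Phi_\ell$, affine on each piece, such that row $i\le n$ equals $\Phi_\ell(X_i,Y_i)$. Finally, every unopened box lies in a single piece. The embedding has these properties for $\ell=0$.

On an unopened box, $\Phi_\ell\Phi_\ell^\top$ is quadratic, so the summary determines the contribution of that box to $Z^\top Z$. The contributions of the opened boxes and of the query are known directly. Hence $Z^\top Z$ is known, and the next attention layer multiplies every row by the known matrix $I+QK^\top Z^\top ZV$.

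On each piece, the inputs of the next $W$ ReLUs are then known affine functions. Split the piece according to which of them are positive. This creates at most $\sum_{i\le d+1}\binom Wi\le(1+W)^{d+1}$ convex pieces. Open all boxes meeting the zero set of any of these affine functions that is nonconstant. Boxes are convex, so the invariant is restored.

The total number of hyperplanes is at most $\sum_{\ell<L}W(1+W)^{(d+1)\ell}\le(1+W)^{(d+1)L}$. ∎

**Proposition D.6.** *Let $T\le J^{1/8}\wedge(H^{-d}/15)$ be a positive integer. Let $\mathcal N$ be a set of at most $n^{-2}(5/4)^T$ transformers, each with $(1+W)^{(d+1)L}\le J^{1/8}$ and with arbitrary embedding dimension and weights. Then there is $\omega$ such that $\mathcal E_{P_\omega}(f)\ge c\delta^2$ for all $f\in\mathcal N$.*

*Proof.* Let $\mathcal U:=\bigcup_w(x_w+H[1/4,3/4]^d)$, a set of volume $2^{-d}$. At a query $x\in\mathcal U$, guess the sign of its window by the sign of $f(\mathcal D_n,x)-m_0(x)$, with ties resolved as $+1$. Let $s_f(\omega)$ be the success probability when $\mathcal D_n$ comes from $P_\omega$ and $x$ is uniform on $\mathcal U$. A wrong guess implies a prediction error of at least $\delta$, so
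$$
\mathcal E_{P_\omega}(f)\ge c_X2^{-d}\delta^2\{1-s_f(\omega)\}.\tag{9}
$$

In the Poisson experiment, draw $T$ independent uniform queries from $\mathcal U$. The summaries reveal whether there are exactly $n$ points. If there are, run $f$ on all $T$ queries with the same data. By Lemma D.5, this opens at most $CTJ^{1/8}J^d\le J^{d+3/8}$ boxes per window, so Lemma D.4 applies given the queries. Each query falls in a previously queried window with conditional probability at most $TH^d$. Therefore
$$
\mathbb P(\text{there are $n$ points and all $T$ guesses are correct})\le(3/5+TH^d)^T\le(2/3)^T.
$$

Given $\omega$, the number of points is Poisson with mean $n|\lambda_\omega|$ and is independent of $\theta$. Let $\pi(\omega)$ be the probability that it equals $n$. Conditionally on this event, the signs and the unordered data have their law under $P_\omega$, and $f$ is invariant to the order of the examples. Jensen's inequality gives
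$$
\mathbb E\{\pi(\omega)s_f(\omega)^T\}\le(2/3)^T.\tag{10}
$$

The variable $|\lambda_\omega|-1$ is a linear combination of independent centred uniform variables. It therefore has a symmetric unimodal density, supported in $[-1,1]$. Hence its modulus is at most $n^{-1/2}$ with probability at least $n^{-1/2}$. On that event, Stirling's formula gives $\pi(\omega)\ge cn^{-1/2}$. Thus $\mathbb E\pi(\omega)\ge c/n$.

Suppose that every $\omega$ admitted some $f\in\mathcal N$ with $s_f(\omega)\ge5/6$. Summing (10) over $\mathcal N$ would give $c/n\le|\mathcal N|(4/5)^T\le n^{-2}$, a contradiction. The result now follows from (9). ∎

## E Proofs of Main Results

**Proof of Theorem 3.1.** Fix $c>0$ small enough that $n^{(d+7)c}\le J^{1/8}\wedge H^{-d}$ for large $n$, and put $T:=\lceil n^{6c}\rceil$. There are at most $n^{3c}$ permitted triples $(d_e,W,L)$. Each satisfies
$$
(1+W)^{(d+1)L}\le J^{1/8},\qquad3^L\le n^{1.6c},\qquad N_{\rm par}\le Cn^{2c}\log n.
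$$
For each triple, take a minimal $n^{-1}$-cover of $\mathcal F(d_e,W,L,e^{n^c})$, and let $\mathcal N$ be the union of these covers. Lemma C.1 gives $\log|\mathcal N|\le n^{5c}$, so Proposition D.6 applies. Let $P:=P_\omega$ be the distribution it provides.

Changing a predictor by at most $1/n$ within $[-M,M]$ changes its excess risk by at most $4M/n$. Every permitted transformer therefore has excess risk at least $c'\delta^2-4M/n$, for a constant $c'>0$. By (4), this exceeds $r_n^{1-\eta}$ for large $n$. ∎

**Proof of Theorem 3.2.** Let $\Phi$ be the matrix with columns $\langle u^\nu\rangle$, $|\nu|\le p$, at bandwidth $h$. By Cramer's rule, $\hat m=N/D$, where $N$ and $D=\det(\Phi^\top\Phi)$ are fixed polynomials in $\Phi$ and $\langle y\rangle$. On $\Omega(h)$, these moments are bounded and $D\in[c,C]$.

If $\alpha\le3$, then $p\le2$, and Lemma B.1(a) lets us compute $N$ and $D$ exactly in $O(1)$ blocks. We divide using Lemma B.2(a) when $d\ge2$, and Lemma B.2(b) when $d=1$. For part (c), Lemma B.1 gives $N$ and $D$ to within $C/n$, and we divide using Lemma B.2(c).

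It remains to treat $d=1$ and $3<\alpha\le4$ in part (b). The objective (3) involves only the moments of $1,u,u^2,y$ and $uy$, which Lemma B.1(a) computes exactly. Let $D_j$ be the determinant of its $4\times4$ normal matrix. On $\Omega$, inequality (1) gives $c\delta_j^2\le D_j\le C$, and also $\delta_j^2\le s_j^2\le C$.

By Cramer's rule, $N_j:=D_j\hat Q_j(0)$ and $E_j:=D_js_j^2$ are fixed polynomials in the moments and $\delta_j^2$. Starting from $(N,D,E)=(0,0,1)$, perform the updates
$$
(N,D,E)\leftarrow(NE_j+N_jE,\ DE_j+D_jE,\ EE_j),\qquad j=0,\dots,j_n.
$$
This uses $O(\log\log n)$ blocks and $O(1)$ registers. It ends with $N/D=\tilde m$ and $n^{-C\log\log n}\le D\le n^{C\log\log n}$, so Lemma B.2(b) applies.

In every case, write the computed quotient into column $d+1$ and set all unused parameters to zero. Outside an event of probability $C/n$, the error of the quotient is at most twice that of $\hat m$ or $\tilde m$, plus $C/n$. Truncation cannot increase this error, and it bounds the squared error by $4M^2$ on the exceptional event. The theorem follows from (2) and Lemma A.2. ∎

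**Proof of Corollary 3.3.** The upper bounds follow from Theorem 3.2. For the lower bounds, note that $N_{\rm par}\ge d_e\vee L\log(1+W)$, that $L\ge1$, and that $r_n^{1-\eta}/r_n\to\infty$. Now apply Theorem 3.1. ∎

**Proof of Corollary 3.4.** For predictors bounded by $M$ and responses bounded by $M+1$, the least squares oracle inequality states that
$$
\mathbb E\,\mathcal E_P(\hat f_\Gamma)\le2\inf_{f\in\mathcal F}\mathcal E_P(f)+C\,\frac{1+\log N(\mathcal F,1/\Gamma)}\Gamma .
$$
It follows from Györfi et al. (2002, Theorem 11.4), as in the proof of Theorem D.1 of Ching et al. (2026).

Take the class of bounded size in Theorem 3.2(a). The first term is $O(r_n)$. By Lemma C.1, the second is $O\{\log(n\Gamma)/\Gamma\}$, which is $O(r_n)$ when $\Gamma\ge r_n^{-1}\log n$. ∎
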